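# Limits to the latent variable interpretation of multivariate regression chain graph models for binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the dashed edges of a binary multivariate regression chain graph model can be produced by independent latent variables, one for each edge. Over all graphs on $d$ nodes, the largest bound on the residual multivariate logistic interactions that guarantees this is $2^{-\Theta(d^2)}$. For models with constant pairwise log odds ratios and no higher residual interactions, a bound $\exp(-C\log^2d)$ suffices, whatever the univariate regressions. Even for these models no bound independent of $d$ suffices. We construct counterexamples, on graphs of unbounded degree, in which the absolute log odds ratios at each node sum to at most $d^{-1/65}$.

## 1. Introduction

A multivariate regression chain graph [5, 7] describes a sequence of regressions with joint responses. Arrows point from explanatory variables to responses, and dashed edges join responses that remain associated given the past. A dashed edge is commonly read as the trace of an unobserved common cause. This paper examines how far that reading is justified for binary variables.

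Marchetti and Lupparelli [15] showed that the discrete models are specified by zero constraints in a sequence of multivariate logistic regressions. They recommended starting an analysis from the submodel without interactions of order above two. In their application, they read the two fitted residual associations as effects of two latent variables. One would like to strengthen their result to say that such a reading is always available for this submodel, at least when the associations are weak.

Evans [9] proved that a discrete latent variable model has the same dimension as the corresponding nested Markov model. It may, however, obey further inequalities, such as those of Bell; see [10], and [8] for the Gaussian case. On an infinite path, the related question is whether a one-dependent process is a block factor of independent variables. Counterexamples are given in [1, 4, 12]. These results do not say how weak the associations must be for latent variables to exist, and the counterexamples are not required to have vanishing higher logistic interactions. We know of no earlier result on either point for the models of [15].

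We first show that, for the full model on $d$ nodes, the worst-case threshold is $2^{-\Theta(d^2)}$ (Theorem 1). Our main result is that the proposed strengthening is false. There are second-order models, with no covariates and arbitrarily weak associations, that cannot be generated by latent variables of any prescribed finite range (Theorem 2). Removing the higher interactions nevertheless helps greatly, since log odds ratios below $\exp(-C\log^2d)$ can then always be generated (Theorem 3).

The second-order threshold therefore lies between $d^{-C\log d}$ and a negative power of $d$. We do not close this gap. The counterexamples are very large, and they do not bear on the particular three-response model fitted in [15].

## 2. Chain graph models and latent variables

### 2.1. Notation

Let $G$ be a chain graph on $d$ nodes. All variables take values in $\{0,1\}$. For a chain component $T$, we write $G_T$ for its graph of dashed edges and $\mathbf i$ for a covariate class, that is, a value of the variables preceding $T$. The multivariate logistic parameters of a strictly positive distribution are

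$$\eta_A(\mathbf i)=\sum_{x\in\{0,1\}^A}(-1)^{|A|-|x|}\log p(x\mid\mathbf i),\qquad \varnothing\ne A\subseteq T,$$

where $|x|$ is the number of ones in $x$.

In each class, the link $p\mapsto\eta$ is a diffeomorphism onto an open set [2, 11]. It is analytic, and hence so is its inverse. The parameters of a margin are the $\eta_A$ with $A$ contained in that margin, a property called upward compatibility.

By [15], Theorem 2, a strictly positive $p$ belongs to the chain graph model $\mathbf P_{\rm MR}(G)$ if and only if $\eta_A=0$ for every disconnected $A$, and $\eta_A$ depends only on the parents $\operatorname{pa}(A)$ for every connected $A$. We measure the residual association by

$$\operatorname{res}(p)=\max\{|\eta_A(\mathbf i)|: |A|\ge2\},$$

where the maximum is over all components and classes. This quantity places no restriction on the univariate logits.

### 2.2. Latent representations

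**Definition 1.** A distribution has a *latent representation* if

$$p(x)=\prod_T E\prod_{v\in T}q_v\bigl(x_v\mid x_{\operatorname{pa}(v)},\,(U_j:v\in C_j)\bigr).$$

Here the $q_v$ are conditional probabilities, the $U_j$ are finitely many independent random variables with arbitrary state spaces, and each $C_j$ is a subset of one chain component. The representation has *range* $R$ if any two nodes of each $C_j$ are joined by a path of at most $R$ dashed edges. It is an *edge representation* if each $C_j$ is a dashed edge.

Range one thus allows a latent variable for every clique. Our positive results give edge representations, the most restrictive kind. All proofs are in the Appendix.

**Theorem 1.** *Let $\rho_d$ be the supremum of the numbers $\rho$ such that, for every chain graph $G$ on $d$ binary variables, every $p\in\mathbf P_{\rm MR}(G)$ with $\operatorname{res}(p)\le\rho$ has an edge representation. As $d\to\infty$,*

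$$\frac{d^2}{16}-O(d)\le\log_2\frac1{\rho_d}\le d^2+O(d\log d).$$

The first inequality comes from a tree with no covariates.

*Example 1.* Let $d\ge8$, $m=\lfloor d/4\rfloor$ and $n=d-2m$. Take a dashed path $W$ with $n$ nodes. Attach leaves $u_1,\dots,u_m$ to its first node and leaves $v_1,\dots,v_m$ to its last. With $\chi_A=\prod_{v\in A}(-1)^{x_v}$, $N=2^m$ and $\varepsilon=2N^{-n/2}$, put

$$p(x)=2^{-d}\Bigl\{1+\varepsilon\chi_W\prod_{j=1}^m\bigl(1+\chi_{\{u_j,v_j\}}\bigr)\Bigr\}.$$

A disconnected set omits a node of $W$, so its margin is uniform. Hence $p\in\mathbf P_{\rm MR}(G)$. We shall see that $p$ has no edge representation.

This example uses interactions of very high order, which an analysis following [15] would initially exclude.

## 3. Second-order multivariate logistic models

**Definition 2.** A distribution in $\mathbf P_{\rm MR}(G)$ is of *second order* if $\eta_A=0$ for $|A|\ge3$ and each log odds ratio $\eta_{uv}=\theta_{uv}$ is constant across covariate classes.

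The starting model of [15], Section 4.1, is the case in which the univariate logits are also additive in the parents.

### 3.1. A model with no latent representation

We give the construction first and then state the result.

*Example 2.* Fix an integer $R\ge1$. For a large integer $k$, put

$$L=256R,\qquad \theta=k^{-1/(32R)},\qquad s=k^{-3},\qquad t=k^{-64}.$$

The graph $G_k$ has dashed edges only and consists of three parts.

- There are $2k$ disjoint paths $\mathsf A_1,\dots,\mathsf A_k,\mathsf B_1,\dots,\mathsf B_k$, called *strands*, with $L$ nodes each. Their edges have log odds ratio $\theta$.
- For each pair $(i,j)$, a *connector* $c_{ij}$ is joined to the first nodes of $\mathsf A_i$ and $\mathsf B_j$. Both edges have log odds ratio $s$.
- For each pair $(i,j)$ and each sign, there are two *ports* $a_{ij}^\pm$ and $b_{ij}^\pm$. They are joined to the last nodes of $\mathsf A_i$ and $\mathsf B_j$, respectively, with log odds ratio $s$. They are joined to each other by a *link* with log odds ratio $\pm t$.

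Every variable has mean $1/3$, and all other interactions are zero. The graph is connected and triangle-free, with $d=5k^2+2kL$ nodes.

**Theorem 2.** *For every $R\ge1$ and all sufficiently large $k$, the parameters of Example 2 define a second-order distribution $p\in\mathbf P_{\rm MR}(G_k)$. It satisfies*

$$\sum_v|\theta_{uv}|\le d^{-1/(65R)}\qquad\text{for every node }u,$$

*and it has no latent representation of range $R$.*

Taking disjoint copies makes the discrepancy as large as possible.

**Corollary 1.** *For every $\varepsilon>0$ and $R\ge1$, there are a graph of dashed edges and a second-order distribution on it with $\sum_v|\theta_{uv}|\le\varepsilon$ for all $u$, whose total variation distance from every distribution with a latent representation of range $R$ is at least $1-\varepsilon$.*

*Remark 1.* The obstruction is due to the logistic link. Suppose that the same numbers $\theta_e$ are used as log-mean linear interactions [17], so that

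$$E\prod_{v\in A}X_v=3^{-|A|}\exp\sum_{e\subseteq A}\theta_e.$$

Take independent random signs $U_e$, and let $X_v$ have conditional mean $\frac13\prod_{e\ni v}(1+c_{v,e}U_e)$. For $e=\{u,v\}$, choose $c_{u,e}$ and $c_{v,e}$ of equal modulus with product $\exp(\theta_e)-1$. For large $k$ this is an edge representation, since $\sum_v|\theta_{uv}|^{1/2}\to0$ uniformly in $u$.

*Remark 2.* The proof rests on a comparison with Plackett's identity [16]. For a Gaussian density, differentiating with respect to a covariance is the same as differentiating with respect to the two means. The analogous identity for a log odds ratio and two logits holds when the two variables lie in independent groups, but fails when a path joins them.

In Example 2, a choice of connectors and a choice of links give two matchings of the strands. The failure of the identity lets a suitable moment detect whether these matchings are equal. Latent variables along the strands cannot distinguish $k!$ matchings with the required strength.

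### 3.2. A sufficient condition

Theorem 2 cannot be extended to associations that decrease much faster than a power of $d$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every chain graph $G$ on $d\ge2$ binary variables, every second-order $p\in\mathbf P_{\rm MR}(G)$ with*

$$\max_{u,v}|\theta_{uv}|\le\exp(-C\log^2d)$$

*has an edge representation.*

The bound is uniform in the univariate regressions. They may contain arbitrarily large effects and arbitrary interactions among the parents.

## Appendix: Proofs

We begin with a necessary condition. Describing block factors by operators is a classical device [1, 6, 13]. We use it to bound a determinant.

**Lemma 1.** *Let $G$ have a single chain component, partitioned into layers $V_0,\dots,V_{n+1}$. Suppose that $p$ has a latent representation in which every $C_j$ lies within two consecutive layers. Let $\phi_1,\dots,\phi_N$ be functions of $X_{V_0}$, let $\psi_1,\dots,\psi_N$ be functions of $X_{V_{n+1}}$, and let $\chi_j$ be a function of $X_{V_j}$, all bounded by one in modulus. Then the matrix $M_{ab}=E(\phi_a\chi_1\cdots\chi_n\psi_b)$ satisfies*

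$$|\det M|^{1/N}\le N^{-n/2}.\tag{1}$$

*Proof.* Group the latent variables into independent vectors $U_0,\dots,U_n$, with $U_j$ acting only on $V_j\cup V_{j+1}$. Let $K_j:L^2(U_j)\to L^2(U_{j-1})$ have kernel $E(\chi_j\mid U_{j-1},U_j)$. Its Hilbert–Schmidt norm is at most one.

Conditional independence gives $M=\Phi K_1\cdots K_n\Psi$. The rows of $\Phi$ are the functions $E(\phi_a\mid U_0)$, and the columns of $\Psi$ are the functions $E(\psi_b\mid U_n)$. Both operators have squared Hilbert–Schmidt norm at most $N$.

The product of the $N$ largest singular values of an operator $K$ is the norm of its $N$th exterior power, so it is submultiplicative. By the arithmetic–geometric mean inequality it is at most $(\|K\|_{\rm HS}^2/N)^{N/2}$. This gives (1). ∎

Next we set up the inversion of the link within one covariate class. Let $\mathcal A_V$ be the algebra of complex functions on $\{0,1,*\}^V$. A measure on $\{0,1\}^V$ is regarded as an element of $\mathcal A_V$, a star indicating summation over that variable. Put

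$$D_AF=\sum_{x\in\{0,1\}^A}(-1)^{|A|-|x|}F(x,*_{V\setminus A}).$$

Then $D_A\log p=\eta_A$ and $D_\varnothing\log p=0$. The map $D=(D_A)_{A\subseteq V}$ is a tensor product over the nodes.

Write $\pi_v$ for the mean of $X_v$, and put $\alpha_v=1-2\pi_v$ and $\beta_v=\pi_v(1-\pi_v)$. Let $o_v$ be the indicator of $x_v\ne*$. Let $y_v$ equal $x_v-\pi_v$ when $x_v\neq *$ and zero otherwise, and let $y_A=\prod_{v\in A}y_v$. Then

$$D_Ay_B=\mathbf 1\{A=B\},\qquad y_v^2=\alpha_vy_v+\beta_vo_v.\tag{2}$$

For a strictly positive distribution $p_0$, let $\mathcal H$ be the space of ratios $\nu/p_0$, where $\nu$ is a complex measure. The number $D_\varnothing(\nu/p_0)$ is the mass of $\nu$. On measures of mass zero, the other $D_A(\nu/p_0)$ form the derivative of the link. Thus $D$ is bijective on $\mathcal H$, and $\mathcal A_V=\mathcal H\oplus\ker D$.

Let $P$ be the projection onto $\mathcal H$, so that $DP=D$. If $p_0$ is a product over blocks, then $\mathcal H$ and $P$ are tensor products over these blocks.

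**Lemma 2.** *Let $p_0$ be a product over blocks $W$. Suppose that each $\mathcal A_W$ has a basis that contains $1$, is a union of bases of $\mathcal H$ and $\ker D$, and has a submultiplicative $\ell^1$ norm. Give $\mathcal A_V$ the $\ell^1$ norm of the product basis.*

*If $H=\sum_{A\ne\varnothing}h_Ay_A$ satisfies $\|H\|<1/6$, there is $g\in\mathcal H$, analytic in $h$, with*

$$P\log(1+g)=PH,\qquad \sup|g|\le\|g\|\le2\|H\|.$$

*For real $h$, the function $p_0(1+g)$ is the strictly positive distribution with parameters $\eta(p_0)+h$.*

*Proof.* The product norm is submultiplicative, so it dominates the supremum norm. The map $P$ is a coordinate projection and has norm one. The map

$$g\mapsto PH+P\{g-\log(1+g)\}$$

preserves the ball of radius $2\|H\|$ in $\mathcal H$ and has Lipschitz constant at most $1/2$ there. Its iterates from zero converge uniformly in $h$ to the required $g$. Applying $D$ to the equation gives the last assertion, with $D_\varnothing$ showing that the mass is one. ∎

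For a one-node block we use the basis $1,y_v/2,o_v$, which is admissible for every $\pi_v$ by (2). Thus $\|y_v\|=2$, and $P$ fixes $1$ and $y_v$ and annihilates $o_v$.

We now give a sufficient condition for an edge representation. Like the argument of [9], it perturbs an independence distribution, but it keeps track of the size of the perturbation.

Fix a component $T$. In each class, let $Z$ be the density of $p(\cdot\mid\mathbf i)$ relative to the product of its univariate margins. For $|S|\ge2$, let $\kappa_S$ be the joint cumulant of $(X_v)_{v\in S}$ divided by $\prod_{v\in S}\beta_v$. The moment–cumulant relation gives

$$Z=\sum_Sm_Sy_S=\sum_{\mathcal S}\prod_{S\in\mathcal S}\kappa_Sy_S,\qquad m_S=\frac{Ey_S}{\prod_{v\in S}\beta_v},\tag{3}$$

where $\mathcal S$ ranges over families of disjoint sets of size at least two. In the chain graph model, $\kappa_S$ vanishes for disconnected $S$ and otherwise depends only on $\operatorname{pa}(S)$.

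Say that a family $(\kappa_S)$ has *cost at most* $c$ if it can be written as

$$\kappa_S=\sum_\omega\ \prod_{e\in\omega}w(\omega_e)\prod_{v\in S}t_v(\omega_v),\tag{4}$$

with the following conventions.

- The sum is over connected subgraphs $\omega$ of $G_T$ with node set $S$, whose edges carry labels $\omega_e$ from a fixed finite set.
- The label weights $w\ge0$ do not depend on the class, and they sum to at most $c$.
- The symbol $\omega_v$ denotes the labelled edges at $v$. The factor $t_v(\omega_v)\in[-1,1]$ may also depend on the values of $\operatorname{pa}(v)$.

**Lemma 3.** *(a) Cost is subadditive.*

*(b) If the family in (3) has cost at most $1/(4d^2)$ for every component, then $p$ has an edge representation.*

*(c) Suppose that $\kappa_S$ vanishes for disconnected $S$, depends only on $\operatorname{pa}(S)$, and satisfies $|\kappa_S|\le\delta\le1$. Then the family has cost at most $2^d\delta^{1/d}$.*

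*Proof.* (a) Take disjoint label sets, and put $t_v=0$ when the edges at $v$ carry labels from different sets. By connectedness, each non-zero term uses only one label set.

(b) Independently for each edge $e$, draw a random sign $\xi_e$. Independently again, give $e$ the label $\ell$ with probability $4d^2w(\ell)$, and otherwise leave it unlabelled. Let $q_v$ have density

$$1+y_v\sum_F(2d)^{-|F|}\,t_v(F)\prod_{e\in F}\xi_e$$

relative to the Bernoulli$(\pi_v)$ distribution, where $F$ ranges over non-empty sets of labelled edges at $v$. The sum has modulus at most $(1+1/(2d))^d-1<1$, so $q_v$ is a conditional probability.

Multiply these densities and average over the signs. A term survives only if every edge is chosen by both its endpoints or by neither. Averaging over the labels then gives each chosen edge its weight $w$. Splitting the chosen edges into connected components and using (4) yields (3).

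(c) Expand $\kappa_S$ in the functions $\prod_{u\in b}(-1)^{x_u}$, for $b\subseteq\operatorname{pa}(S)$. The coefficients have modulus at most $\delta$, and there are at most $2^d$ pairs $(S,b)$.

For one pair, fix a spanning tree of $S$ and use a single label of weight $\delta^{1/(|S|-1)}\le\delta^{1/d}$. Let $t_v$ vanish unless $\omega_v$ is exactly the set of tree edges at $v$. Assign each factor $(-1)^{x_u}$ to one child of $u$ in $S$, and assign the coefficient divided by $\delta$ to any one node. Now apply (a). ∎

**Proof of Theorem 1.** Suppose that $\operatorname{res}(p)\le\rho=\frac12\,2^{-d^2}(12d^3)^{-d}$. In each class, apply Lemma 2 with one-node blocks and $H=\sum_{|A|\ge2}\eta_Ay_A$. Since $\|H\|\le3^d\rho$, we have $|m_S|\le2\cdot3^d\rho<1$ for $S\ne\varnothing$.

In the formula for a cumulant in terms of moments, the absolute coefficients sum to at most $d^d$. Hence

$$|\kappa_S|\le2(3d)^d\rho=2^{-d^2}(4d^2)^{-d}.$$

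Parts (c) and (b) of Lemma 3 give an edge representation.

In Example 1, take as layers the left leaves, the individual nodes of $W$, and the right leaves. Use the $N$ parity functions of the leaves on each side, and $(-1)^{x_v}$ at each node of $W$. Then $M=\varepsilon I$, which violates (1).

Every margin has density within $N\varepsilon\le1/2$ of one, relative to the uniform distribution. Therefore

$$\operatorname{res}(p)\le2^{d+1}N\varepsilon=2^{-d^2/16+O(d)}.\qquad∎$$

The next two lemmas make Remark 2 precise. We regard $p$ as a function of $\eta$, and write $\partial_v$ and $\partial_e$ for the derivatives with respect to a logit and a log odds ratio.

**Lemma 4.** *Let $V$ be the disjoint union of $W$ and $W'$. Let $e=\{a,a'\}$ and $f=\{b,b'\}$, with $a,b\in W$ and $a',b'\in W'$. At every point where $X_W$ and $X_{W'}$ are independent,*

$$\partial_ep=\partial_a\partial_{a'}p,\qquad \partial_e\partial_fp=\partial_a\partial_{a'}\partial_b\partial_{b'}p.$$

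*Proof.* Changing the logits preserves the factorization $p=p_Wp_{W'}$. Put $l=\log p_W$ and $l'=\log p_{W'}$, and denote derivatives in the logits by subscripts. For small $\varepsilon$ and $\zeta$, the function

$$q=(1+\varepsilon\partial_a\partial_{a'})(1+\zeta\partial_b\partial_{b'})p$$

is a probability distribution. Modulo $\varepsilon^2$ and $\zeta^2$,

$$\log q\equiv\log p+\varepsilon l_al'_{a'}+\zeta l_bl'_{b'}+\varepsilon\zeta\bigl\{l_{ab}(l'_{a'b'}+l'_{a'}l'_{b'})+l_al_bl'_{a'b'}\bigr\}.$$

Differentiating $D_Al=\eta_A$ gives $D_Al_a=\mathbf 1\{A=\{a\}\}$ and $Dl_{ab}=0$, and likewise for $l'$. Since $D$ is a tensor product, it annihilates the term in braces.

To this order, therefore, the parameters of $q$ are those of $p$ with $\eta_e$ increased by $\varepsilon$ and $\eta_f$ by $\zeta$. Apply the inverse link and compare the coefficients of $\varepsilon$ and $\varepsilon\zeta$. ∎

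Until the end of the proof of Theorem 2, we put $\alpha=1/3$ and $\beta=2/9$. Inside an expectation, $y_v=X_v-1/3$ is held fixed under differentiation.

**Lemma 5.** *Consider a path with node set $V$, $|V|=m\ge3$, and ends $a,b$. At the second-order distribution with means $1/3$ and edge parameters $\theta_f$, put*

$$\delta=(\partial_{\{a,b\}}-\partial_a\partial_b)\,Ey_V.$$

*As the $\theta_f$ tend to zero, $\delta=\{c_m+o(1)\}\prod_f\theta_f^2$, where $c_m\ne0$.*

*Proof.* When $\theta_f=0$, the path splits into two independent parts, and Lemma 4 gives $\delta=\partial_f\delta=0$. The analytic function $\delta$ is therefore divisible by $\prod_f\theta_f^2$. It remains to find the coefficient of this monomial.

Add the edge $e_0=\{a,b\}$. Identify a monomial $\theta^\mu$ with a multigraph $\mu$, and write $\mu!=\prod_e\mu_e!$. Let $\mu^*$ contain $e_0$ once and every path edge twice. We work modulo the monomials that do not divide $\theta^{\mu^*}$.

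Let $p_v(\cdot\,;z_v)$ be the Bernoulli distribution with logit $z_v$, and define

$$\tilde p=\exp\Bigl(\sum_{e=\{u,v\}}\theta_e\frac{\partial^2}{\partial z_u\partial z_v}\Bigr)\prod_vp_v(\cdot\,;z_v).\tag{5}$$

After truncation this is a probability distribution for small $\theta$. The first three derivatives of $\log p_v$ in $z_v$ are $y_v$, $-\beta_vo_v$ and $-\alpha_v\beta_vo_v$, evaluated at the mean given by $z_v$.

Regard the edges of $\mu$ as distinguishable. A *splitting* of $\mu$ partitions the edge ends at each node into groups, and makes each group a separate node. Its weight is the product over the groups of the derivative of $\log p_v$ whose order is the size of the group.

By the chain rule, the coefficient of $\theta^\mu/\mu!$ in $\tilde p/\prod_vp_v$ is the sum of the weights of all splittings. By the exponential formula, the corresponding coefficient in $\log\tilde p$ is the sum over connected splittings. Since $Do_v=0$, a splitting contributes to $D\log\tilde p$ only if every node of $\mu$ has a group of size one.

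Suppose that $\mu\le\mu^*$ has $n\ge2$ edges and admits such a connected splitting. Let $r_1$ nodes have degree one and $r_2$ nodes have higher degree. There are at least $r_1+2r_2$ groups, so connectedness requires $n\ge r_1+2r_2-1$. Removing the $r_1$ pendant edges leaves at least $2r_2-1$ edges on $r_2\ge1$ nodes. A proper subset of $r_2$ nodes spans at most $2r_2-2$ edges of $\mu^*$. Hence $r_2=m$ and $\mu=\mu^*$.

For $\mu^*$, the same count shows that each node has exactly two groups. One has size one. The other has size two at $a$ and $b$, and size three elsewhere. Such a connected splitting exists: orient one copy of the cycle and separate the outgoing edge end at each node. All these splittings have the same weight.

It follows that $\tilde p$ has logits $z_v$, log odds ratios $\theta_e$, and just one further non-zero parameter,

$$\eta_V\equiv K\,\theta^{\mu^*}/\mu^*!.$$

At means $1/3$, the constant $K$ is a positive integer multiple of $\beta^2(-\alpha\beta)^{m-2}$.

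At independence, $\partial p/\partial\eta_V=y_V\prod_vp_v$. The second-order distribution thus satisfies

$$p\equiv\tilde p-K\frac{\theta^{\mu^*}}{\mu^*!}\,y_V\prod_vp_v$$

for all $z$. By (5), the operator $\partial_{e_0}-\partial_a\partial_b$ annihilates $\tilde p$ at $\theta_{e_0}=0$. Therefore $c_m=-2^{1-m}K\beta^m\ne0$. ∎

**Proof of Theorem 2.** Throughout, $R$ is fixed and $k\to\infty$.

*Existence.* For small $\theta$, the second-order distribution on one strand exists, because the range of the link is open. In the algebra of a strand, take the basis formed by the $Py_A$ and a fixed basis of $\ker D$. It contains $Py_\varnothing=1$ and is continuous in $\theta$. Multiplying its other elements by a small constant makes the $\ell^1$ norm submultiplicative, with $\|y_v\|=O(1)$, uniformly for small $\theta$.

Apply Lemma 2 with the strands and the remaining single nodes as blocks. There are $8k^2$ edges between blocks, each with parameter of modulus at most $s$. So $\|H\|=O(1/k)$, and $p$ exists.

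At every node, $\sum_v|\theta_{uv}|\le2\theta+2ks+t$. This is below $d^{-1/(65R)}$ for large $k$, because $d\sim5k^2$.

*Arcs.* An *arc* is a path consisting of a port $a$, a strand $\mathsf A_i$, the connector $c=c_{ij}$, the strand $\mathsf B_j$ and a port $b$. All arcs carry the same parameters. For an arc $W$ without links, define

$$\lambda=\partial_a\partial_bEy_W,\qquad \lambda'=\partial_a\partial_bEy_{W\setminus c}.$$

Expand these in the edge parameters. A strand node whose edge parameters all vanish is independent of the rest and centred. Every monomial therefore contains an edge at every strand node.

The quantity $\lambda'$ does not involve the edges at $c$. In each strand, $L-1$ nodes must then be covered by strand edges, which requires at least $L/2$ edges. So $\lambda'$ is divisible by $\theta^L$. At $s=0$, the only monomial of degree $L$ is the perfect matching of the two strands. Each matched pair contributes $\beta^2\theta$ and each port contributes $\beta$. Thus

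$$\lambda'=\{\beta^{2L+2}+o(1)\}\theta^L.$$

Every monomial of $\lambda$ contains an edge at $c$ and covers the $L-2$ inner nodes of each strand. Hence $\lambda=O(s\theta^{L-2})$, and $\gamma=\lambda/\lambda'\to0$. The function $\Gamma_W=(y_c-\gamma)y_{W\setminus c}$ is then bounded by one for large $k$, and

$$\partial_a\partial_bE\Gamma_W=0.\tag{6}$$

By Lemma 4, applied in the margin without $c$, the operator $\partial_{\{a,b\}}-\partial_a\partial_b$ annihilates $Ey_{W\setminus c}$. Combining this with (6) and Lemma 5 gives

$$\partial_{\{a,b\}}E\Gamma_W=\delta=\{c_{2L+3}+o(1)\}\,s^8\theta^{4L-4}.$$

Since $s^8\theta^{4L}=k^{-56}$ and $\theta\to0$, we have $|\delta|\ge2k^{-56}$ for large $k$.

*Rings.* Join $\ell\le k$ arcs in a ring, with a link from the port $b$ of each arc to the port $a$ of the next. Give the links parameters $t_1,\dots,t_\ell$, and put

$$F_\ell(t_1,\dots,t_\ell)=E\prod_W\Gamma_W.$$

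By Lemma 2, applied as above, $F_\ell$ is analytic and bounded by $2$ on the complex polydisc $|t_j|\le s$. Define

$$f_\ell(z)=2^{-\ell}\sum_{\epsilon\in\{-1,1\}^\ell}\epsilon_1\cdots\epsilon_\ell\,F_\ell(\epsilon_1z,\dots,\epsilon_\ell z).$$

This retains exactly the monomials of $F_\ell$ in which all exponents are odd.

For $\ell=1$, the function $f_1$ is odd and $f_1'(0)=\delta$. Cauchy's estimate gives

$$|f_1(t)|\ge|\delta|t-4(t/s)^3\ge k^{-120}.\tag{7}$$

For $\ell\ge2$, let $e$ and $e'$ be the two links of an arc $W$. When $t_e=t_{e'}=0$, this arc is independent of the rest of the ring. By Lemma 4, $\partial_e\partial_{e'}F_\ell$ then contains the factor (6), so it vanishes whatever the other link parameters.

Thus no monomial has exponent one on both links of an arc. In a retained monomial these two exponents sum to at least four, and the total degree is at least $2\ell$. The Schwarz lemma and (7) give

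$$|f_\ell(t)|\le2(t/s)^{2\ell}=2k^{-122\ell}\le2k^{-2\ell}|f_1(t)|^\ell,\qquad \ell\ge2.\tag{8}$$

*The determinant.* Let $V_0$ consist of the connectors and $V_{257}$ of the ports. For $1\le j\le256$, let $V_j$ consist of the strand nodes in positions $(j-1)R+1,\dots,jR$. Any set of diameter at most $R$ lies within two consecutive layers.

Put $\chi_j=y_{V_j}$. For permutations $\sigma$ and $\tau$ of $\{1,\dots,k\}$, put

$$\phi_\sigma=\prod_i\bigl(y_{c_{i\sigma(i)}}-\gamma\bigr),\qquad \psi_\tau=\prod_i\tfrac12\bigl(y_{a^+_{i\tau(i)}}y_{b^+_{i\tau(i)}}-y_{a^-_{i\tau(i)}}y_{b^-_{i\tau(i)}}\bigr).$$

Let $M$ be the matrix of Lemma 1, with $N=k!$.

Expand $\psi_\tau$ over the signs. The nodes in each term of $M_{\sigma\tau}$ induce a disjoint union of rings, with one ring of $\ell$ arcs for each cycle of length $\ell$ in $\tau^{-1}\sigma$. By upward compatibility, these rings are independent and have the distributions considered above. Hence

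$$M_{\sigma\tau}=\prod_{\text{cycles }\mathcal C\text{ of }\tau^{-1}\sigma}f_{|\mathcal C|}(t).$$

The diagonal entries equal $f_1(t)^k$. At most $k^j$ permutations move exactly $j$ points. By (8), the absolute off-diagonal entries in a row therefore sum to at most

$$|f_1(t)|^k\sum_{j\ge2}k^j(2k^{-2})^j\le\tfrac12|f_1(t)|^k.$$

Gershgorin's theorem and (7) now give

$$|\det M|^{1/N}\ge\tfrac12k^{-120k}>(k!)^{-128}$$

for large $k$. This violates (1) with $n=256$. ∎

**Proof of Corollary 1.** Take $p$ from Theorem 2 with $d^{-1/(65R)}\le\varepsilon$. It violates (1) strictly, so it is at some total variation distance $\delta_0>0$ from the set of distributions with a representation of range $R$. Its Hellinger affinity with any of them is at most $(1-\delta_0^2)^{1/2}$.

On $n$ disjoint copies of $G_k$, a distribution with a representation of range $R$ is a product of $n$ such distributions. Its affinity with $p^{\otimes n}$ is at most $(1-\delta_0^2)^{n/2}$. Total variation distance is at least one minus the affinity, so it suffices to take $n$ large. ∎

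For Theorem 3 we return to one-node blocks with arbitrary means. Put $H=\sum_e\theta_ey_e$. As a formal power series in the $\theta_e$, the density $Z$ is the unique solution of

$$PZ=Z,\qquad P\log Z=H$$

with constant term one.

We define *formulas* recursively. The series $e^H$ is a formula with one leaf. If $\Phi_1,\dots,\Phi_m$ are formulas, with $m\ge0$, then $P(\Phi_1\cdots\Phi_m)$ is a formula, and its set of leaves is the disjoint union of theirs. The next proof combines polynomial interpolation with Newton's iteration for power series; see [3] for the latter.

**Lemma 6.** *For each $n\ge1$, the series $Z$ agrees through degree $n$ with a linear combination $\sum w_\Phi\Phi$ of at most $(2n)^7$ formulas, each with outermost operation $P$. Here $|w_\Phi|\le(2n)^{7n}$, and each formula has at most $\exp\{O(\log^2(2n))\}$ leaves. The shapes of the formulas and their coefficients do not depend on the means.*

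*Proof.* Let $Z_j=1+g$ solve $PZ_j=Z_j$ and $P(Z_j^j)=Y_j$, where $Y_j=P(e^{jH})$. Explicitly,

$$g=P\Bigl\{\sum_{l\ge1}\frac{j^{l-1}H^l}{l!}-\sum_{l\ge2}\frac1j\binom jl g^l\Bigr\}.$$

By induction, the part of $g$ of degree $m$ in $\theta$ is a polynomial in $j$ of degree at most $m-1$. At $j=0$ the recursion defines $Z$. Through degree $n$, therefore,

$$Z\equiv\sum_{j=1}^n(-1)^{j-1}\binom njZ_j.\tag{9}$$

Fix $j$. For real $a,b,h$, define

$$Q_0=1,\qquad J_rF=P(Q_r^{j-1}F),\qquad Q_{r+1}=P\bigl\{Q_r^a\,(J_r^hY_j)^b\bigr\}.$$

All powers are defined by binomial series. This applies also to $J_r^h$, because $J_r-I$ raises the degree of series fixed by $P$.

First take $(a,b,h)=(1-1/j,\,1/j,\,-1)$. Suppose that $F=Z_j-Q_r$ has no terms of degree below $m$. Modulo terms of degree at least $2m$, we have $Y_j\equiv J_r(Q_r+jF)$, and hence

$$Q_{r+1}\equiv P\bigl\{Q_r^{1-1/j}(Q_r+jF)^{1/j}\bigr\}\equiv Q_r+F=Z_j.$$

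So $Q_r$ agrees with $Z_j$ below degree $2^r$. We stop at $r=\lfloor\log_2n\rfloor+1$.

For general $a,b,h$, the part of $Q_r$ of degree $m$ is a polynomial of degree at most $rm$ in each of these three variables. Indeed, each step introduces only binomial coefficients with lower index at most $m$.

Put $\Delta=rn$. Lagrange interpolation expresses the value at $(1-1/j,1/j,-1)$, through degree $n$, in terms of the values on $\{0,\dots,\Delta\}^3$. At a point of $[-1,1]$, the $l$th univariate interpolation coefficient has modulus at most $(\Delta+1)\binom\Delta l\le4^\Delta$.

At these integer points $Q_r$ is a formula. The number of leaves satisfies $B_0=0$ and

$$B_{r+1}=aB_r+b\{h(j-1)B_r+j\},$$

so $B_r\le(2\Delta^3)^r$. Together with (9), this gives $n(\Delta+1)^3\le(2n)^7$ formulas, with coefficients of modulus at most $2^n4^{3\Delta}\le(2n)^{7n}$. ∎

**Proof of Theorem 3.** Fix a component and put $\vartheta=\max_e|\theta_e|$, which we may assume positive. Let $V(\mu)$ denote the set of nodes met by a multigraph $\mu$.

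Consider a formula of Lemma 6 with $B$ leaves, and expand $e^H$ at each leaf. Both multiplication and $P$ act node by node. The coefficient of $\theta^\mu$ is therefore

$$\sum_{\nu_1+\dots+\nu_B=\mu}\frac1{\nu_1!\cdots\nu_B!}\prod_{v\in V(\mu)}\tau_vy_v.\tag{10}$$

Here $\tau_vy_v$ is the value of the formula in the one-node algebra, with $y_v^{\deg_{\nu_l}(v)}$ placed at leaf $l$. Thus $\tau_v$ depends only on the formula, these degrees and $\pi_v$. Submultiplicativity gives $|\tau_v|\le2^{\deg_\mu(v)}$.

In particular, $Z=\sum_\mu c(\mu)\theta^\mu y_{V(\mu)}$ for some numbers $c(\mu)$. Setting the parameters outside $\mu$ to zero makes its connected components independent, so $c(\mu)$ is multiplicative over them. By (3),

$$\kappa_S=\sum_{\mu\text{ connected},\ V(\mu)=S}c(\mu)\theta^\mu.\tag{11}$$

We bound the cost of (11) in two parts.

*Terms of degree above $d^2$.* Lemma 2 applies on the polydisc $|\theta_e|\le1/(12d^2)$. Cauchy's estimate gives $|c(\mu)|\le(12d^2)^n$ when $\mu$ has $n$ edges, and there are at most $d^{2n}$ such multigraphs.

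If $12d^4\vartheta\le1/2$, this part of (11) has modulus at most $(12d^4\vartheta)^{d^2}$. It depends on the class only through the $\pi_v$ with $v\in S$. By Lemma 3(c), its cost is at most $(24d^4\vartheta)^d\le24d^4\vartheta$.

*Terms of degree $n\le d^2$.* Fix one formula $\Phi$ in Lemma 6 for this $n$. A decomposition $\mu=\nu_1+\dots+\nu_B$ is specified by labelling each edge in the support of $\mu$ with a non-empty multiset of leaves. We must also ensure, through conditions at single nodes, that the total multiplicity is $n$. For this we use spanning tree certificates, as in [14].

Number the nodes. A certificate consists of a root, a distance, a predecessor and a count, and takes at most $d^3\cdot2n\le2d^5$ values. Each edge label also carries certificates for its two endpoints. The node $v$ checks the following conditions, with neighbours taken in $\mu$.

1. All edges at $v$ give it the same certificate. Its root is at most $v$ and equals the root of every neighbour.
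2. If $v$ is its own root, then its distance is zero, its predecessor is $v$, and its count is $2n$.
3. Otherwise, its distance is one more than the least distance among its neighbours, and its predecessor is the smallest neighbour with that least distance.
4. Its count is $\deg_\mu(v)$ plus the counts of the neighbours whose predecessor is $v$.

On a connected multigraph, a node of least distance must be the root. The root is thus the smallest node of $\mu$, and the distances, predecessors and counts are then determined. There is exactly one valid assignment if $\mu$ has $n$ edges, and none otherwise.

Put $K=(2n)^7$, and give weight $(4K\vartheta)^m$ to a label whose multiset has size $m\le n$. Multiply a term of (10) by $w_\Phi\theta^\mu$, omit $y_{V(\mu)}$, and divide by the product of the label weights. The result is

$$\frac{w_\Phi}{K^n}\ \prod_e\frac{(\theta_e/\vartheta)^{\mu_e}}{\prod_l\nu_{l,e}!}\ \prod_v\frac{\tau_v}{2^{\deg_\mu(v)}}.$$

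Every factor lies in $[-1,1]$. Assign the first to the root, each edge factor to the smaller endpoint, and each node factor to its node. Multiplying by the indicators of the checks gives functions $t_v$ as in (4), and $t_v$ depends on the class only through $\pi_v$. If $4KB\vartheta\le1/2$, the cost is at most

$$(2d^5)^2\sum_{m\ge1}(4KB\vartheta)^m\le32d^{10}KB\vartheta.$$

Now sum over the formulas and over $n\le d^2$, and add the terms of higher degree. By Lemmas 3(a) and 6, the total cost is at most $\vartheta\exp\{O(\log^2d)\}$. If $C$ is large enough, all the smallness conditions above hold and this cost is at most $1/(4d^2)$. Lemma 3(b) completes the proof. ∎
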